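# Sharp Bounds on the Number of Regimes in Context-Aware Multi-Uncertainty-Set Distributionally Robust Optimization with Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many local ambiguity sets, or regimes, a distributionally robust model needs when the context acts only through the regime weights. The forecast error is Gaussian in $\mathbb R^n$ with identity covariance, and its mean is the context, which lies in a ball of radius $R$. The model must value every 1-Lipschitz convex loss with $M$ affine pieces to within $\varepsilon$. For fixed $\varepsilon<R$ and $3\le M\le e^{c\sqrt n}$, the least number of regimes has exact order $Mn/\sqrt{\log M}$. For arbitrary $M\ge3$ and $R\ge1$, as $n\to\infty$ and $\varepsilon\to0$ slowly, its logarithm is asymptotic to $\min\{\log(Mn)+I,\Gamma\}$, where $I$ and $\Gamma$ are the Gaussian mutual and common informations. The lower bounds allow arbitrary local sets and weight rules. Clustering the contexts requires exponentially many regimes in the large-sample limit. Softmax weights on suitably drawn regimes attain the optimal exponent outside a set of contexts of vanishing probability.

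## 1 Introduction

Wind forecast errors depend on the weather, and a dispatch model that ignores this dependence pays for conditions that are unlikely on the day in question. Wasserstein distributionally robust optimization (DRO) [1] has therefore been extended to contextual optimal power flow (OPF) [2], and also to partitioned supports [3].

Wang, Liu, Chen and Yu [4] combine the two extensions. Their offline stage builds $K$ local ambiguity sets without reference to the network, and their online stage turns the forecast into softmax weights on these sets. Their consistency theory fixes $K$ and excludes the contextual weights. It thus leaves open how large $K$ must be before reweighting fixed sets can follow the context.

Earlier work answers neighboring questions. Clustering for DRO [5] and approximation by finite mixtures [6] treat one target distribution at a time. When only conditional means in $n$ directions matter, the $n+1$ vertices of an enclosing simplex suffice as shared scenarios [7]. When whole conditional laws must be matched in total variation, the exponential growth rate of $K$ is Wyner's common information [8, 9, 10]. However, an OPF model lies between these extremes. It evaluates convex piecewise-linear losses, with a few pieces per security constraint. Matching means does not control such losses, and converses for total variation do not apply to them.

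We settle this intermediate case for a Gaussian location family. The contributions are the following:

- For a fixed context radius, a fixed smaller tolerance, and $3\le M\le e^{c\sqrt n}$, we prove that the optimal $K$ has order $Mn/\sqrt{\log M}$.
- We find the exponent of $K$ for all $M\ge3$ and $R\ge1$ under a slowly vanishing tolerance. The softmax rule of [4] attains it for most contexts.
- We show that the clustering stage of [4], in its large-sample limit, needs exponentially many regimes on this family.
- We construct DC networks on which a model that follows the conditional mean with too few regimes demands greatly inflated line ratings.

Several ingredients are classical. The upper bound $\Gamma$ is the soft covering argument of Wyner and Cuff [8, 9], and the softmax rule turns out to be Cuff's likelihood encoder. The upper bound $\log(Mn)+I$ combines truncated importance sampling [11] with a union bound in the manner of Newman [12]. Our grouping of regimes is related to the block norms of [13], and our thinning lemma to the sparsification of Gaussian suprema [14]. To our knowledge, the lower bounds in both theorems and the upper bound of order $Mn/\sqrt{\log M}$ are new.

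Section 2 states the exact-order theorem, and Section 3 gives the exponent. Section 4 treats clustering and DC-OPF. Section 5 describes the construction, and Section 6 concludes.

## 2 Fundamental regime-count theorem

We write $Pf$ for the integral of $f$ under $P$, $|\cdot|$ for the Euclidean norm, and $g$ for a standard Gaussian vector. The conditional laws are known throughout, so the lower bounds persist with unlimited data.

**Theorem 1** (Exact order of the number of regimes). *Assume that:*

**C1.** *The context $z\in\mathbb R^n$ satisfies $|z|\le R$, and the error $\omega$ has conditional law $P_z=N(z,\mathrm{Id})$.*

**C2.** *The loss belongs to the class $\mathcal F_M$ of functions*
$$f(\omega)=\max_{1\le j\le M}\{a_j^\top\omega+b_j\},\qquad |a_j|\le1,\quad b_j\in\mathbb R.$$

**C3.** *A $K$-regime model consists of nonempty sets $\mathcal P_1,\dots,\mathcal P_K$ of laws with finite means and, for each $z$, a nonempty set $\mathcal W(z)$ of probability vectors. Its value is*
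$$J_z(f)=\sup_{w\in\mathcal W(z)}\sum_{k=1}^Kw_k\sup_{Q\in\mathcal P_k}Qf.\tag{1}$$

*Let $K^*$ be the least $K$ for which some model satisfies*
$$|J_z(f)-P_zf|\le\varepsilon\qquad\text{for all }f\in\mathcal F_M\tag{2}$$
*at every context. For $0<\varepsilon<R$ there are $c_1,c_2,c_3>0$, depending only on $R$ and $\varepsilon$, such that*
$$c_1\frac{Mn}{\sqrt{\log M}}\le K^*\le c_2\frac{Mn}{\sqrt{\log M}}\qquad\text{whenever }3\le M\le e^{c_3\sqrt n}.$$
*The lower bound holds even for models that satisfy only*
$$J_z(f)\le P_zf+\varepsilon\qquad\text{for all }f\in\mathcal F_M,\tag{3}$$
*and only on a subset of the sphere $|z|=R$ of normalized measure $1/2$.*

Appendix A contains the proof.

The single regime $\{P_0\}$ ignores the context and has error at most $R$. Every fixed improvement on that error therefore already costs order $Mn/\sqrt{\log M}$ regimes. Condition C3 allows any supports, radii, metrics and feature maps, so tuning these cannot lower the order.

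*Remark 1.* Formula (1) includes the two-level objective of [4, (6)]. The dual program [4, (7)] omits the constraint $t_k\le2\nu$ implied by [4, (80)], and as printed it evaluates the case $\delta_w=0$. Both versions satisfy C3.

## 3 Asymptotic analysis

### 3.1 Information quantities

Put $\rho=R/\sqrt n$ and
$$I=\frac n2\log(1+\rho^2),\qquad \Gamma=n\operatorname{arcsinh}\rho,\qquad \Lambda=\min\{\log(Mn)+I,\ \Gamma\}.$$
If $z\sim N(0,\rho^2\mathrm{Id})$, then $I$ is the mutual information of $z$ and $\omega$, and $\Gamma$ is their Wyner common information [10]. The proofs use only the identity
$$\min_{0<s<1}\frac{1+\rho^2/s^2}{1-s^2}=\min_{0<s<1}\Big(\frac{\rho^2}{s^2}+\frac{1+\rho^2}{1-s^2}\Big)=e^{2\operatorname{arcsinh}\rho},\tag{4}$$
which follows from the Cauchy–Schwarz inequality.

### 3.2 Exact exponent

**Theorem 2** (Exact exponent and optimality of softmax weights). *Assume C1–C3. Let $n\to\infty$, let $M\ge3$ and $R\ge1$ vary arbitrarily with $n$, and let $\varepsilon\to0$ with $\varepsilon=n^{-o(1)}$. Then:*

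*(i) $\log K^*=(1+o(1))\Lambda$.*

*(ii) Every model that satisfies (3) on a subset of the sphere $|z|=R$ of normalized measure $1/2$ has $\log K\ge(1-o(1))\Lambda$.*

*(iii) For any distribution of the context on the ball, some model with $\log K\le(1+o(1))\Lambda$ and the single weight vector*
$$\hat w_k(z)=\frac{\exp(-\eta|z-c_k|^2)}{\sum_l\exp(-\eta|z-c_l|^2)}\tag{5}$$
*satisfies (2) on a set of contexts of probability $1-o(1)$.*

Appendix B contains the proof.

For fixed $R$, this gives $K^*=\min\{Mn,e^{R\sqrt n}\}^{1+o(1)}$. The count grows with the number of security constraints until it reaches the cost of reproducing the entire conditional law.

## 4 Consequences for contextual clustering and DC-OPF

### 4.1 Regimes obtained by clustering contexts

In [4], each $\mathcal P_k$ is centered at the empirical law of the errors in a cluster $C_k$ of contexts. In the large-sample limit this center has mean $\mathbb E[z\mid z\in C_k]$, whose norm is at most $R$. The classical cap-covering argument then applies.

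**Proposition 1** (Cost of context clusters). *Assume C1–C3, $n\ge2$ and $\varepsilon<R$. Suppose that each $\mathcal P_k$ contains a law whose mean $\mu_k$ satisfies $|\mu_k|\le R$. If (3) holds at every context, even just for linear losses, then*
$$K\ge\big(1-(1-\varepsilon/R)^2\big)^{-(n-1)/2}.$$

*Proof.* For a unit vector $e$, take $z=Re$ and $f(\omega)=-e^\top\omega$. Then (3) gives $\max_ke^\top\mu_k\ge R-\varepsilon$. Hence $K$ caps with cosine threshold $1-\varepsilon/R$ cover the sphere. Apply the cap bound (F1) of Appendix A. □

### 4.2 Line ratings under the CVaR approximation

Suppose that $q$ lines share a rating $\mathrm{Cap}$, and let $F(\omega)$ be their largest absolute flow. At risk level $\alpha\in(0,1)$, the constraint of [4, (62)] reads
$$\inf_\tau\big\{\tau+\alpha^{-1}J_z\big((F-\mathrm{Cap}-\tau)_+\big)\big\}\le0.\tag{6}$$

**Proposition 2** (Inflation of line ratings). *Assume C1 and C3 with $4\log(8K)\le n-1$. Suppose that $J_z(f)\le P_zf+R/2$ for all contexts and all linear $f$ of unit slope. For each $q\ge1$ there are a context and a DC network, with $n$ wind farms, $q$ rated lines and no load shedding, such that in suitable flow units:*

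*(i) the true CVaR constraint holds with $\mathrm{Cap}=1+\sqrt{2\log(2q/\alpha)}$;*

*(ii) constraint (6) requires $\mathrm{Cap}\ge cR\min\{\sqrt{qn/K},\sqrt{n/\log(8K)}\}$, where $c>0$ is universal.*

Appendix C contains the proof. For fixed $R$ and $\alpha$, with $K$ and $q$ of order $n$, the required rating is too large by a factor of order at least $\sqrt n/\log n$.

## 5 Regime construction algorithm

For $s\in(0,1]$, put $\sigma^2=s^2+\rho^2$, $\kappa=\rho^2/\sigma^2$ and $I_s=\frac n2\log(1+\rho^2/s^2)$. Define
$$\pi=N(0,\sigma^2\mathrm{Id}),\quad \nu_z=N(z,s^2\mathrm{Id}),\quad Q_\mu=N(\mu,(1-s^2)\mathrm{Id}),\quad L_z=\frac{d\nu_z}{d\pi}.$$
Then $P_z=\int Q_\mu\,d\nu_z(\mu)$.

**Algorithm 1** Latent-regime construction

**Input:** $n$, $R$, $K$, $s$, and a clipping level $B\in[1,\infty]$.

**Output:** Local sets $\mathcal P_k$ and weights $\hat w(z)$.

**Offline stage:** Draw $\mu_1,\dots,\mu_K$ independently from $\pi$. Set $\mathcal P_k=\{Q_{\mu_k}\}$ and $c_k=\kappa\mu_k$.

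**Online stage:** Use weights $\hat w_k(z)$ proportional to $\min\{L_z(\mu_k),B\}$.

**Lemma 1** (Likelihood ratios). *For $B=\infty$, the weights are (5) with $\eta=1/(2s^2\kappa)$. For $|z|\le R$ and $\lambda,u\ge0$,*
$$\nu_z\,e^{\lambda(\log L_z-I_s)}\le e^{\lambda^2I_s},\qquad \nu_z(\log L_z>I_s+u)\le e^{-u^2/(4I_s)}.$$

*Proof.* Up to terms free of $\mu$, both $\log L_z(\mu)$ and $-\eta|z-\kappa\mu|^2$ equal $z^\top\mu/s^2-\kappa|\mu|^2/(2s^2)$. Since $|z|^2\le n\kappa\sigma^2$,
$$\log L_z(z+sg)\le I_s+\frac{s}{\sigma^2}z^\top g-\frac\kappa2(|g|^2-n).$$
By Gaussian integration, the last two terms have joint log moment generating function at most $\lambda^2[n\kappa(1-\kappa)/2+n\kappa^2/4]\le\lambda^2n\kappa/2\le\lambda^2I_s$. Chernoff's bound gives the tail estimate. □

The regime means have norm about $\sigma\sqrt n$, so Proposition 1 does not apply to them. To obtain Wasserstein balls as in [4], approximate each $Q_{\mu_k}$ within $\varepsilon$ in $W_1$ by an empirical law on a Euclidean ball, and use radius $\delta_k\le\varepsilon$. This changes (1) by at most $2\varepsilon$. The supports may overlap, which does not affect the dual reformulation.

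## 6 Conclusion

For Gaussian location errors with bounded context and $M\le e^{c\sqrt n}$, a multi-uncertainty-set model needs order $Mn/\sqrt{\log M}$ regimes, and this many suffice. In general the exponent is $\min\{\log(Mn)+I,\Gamma\}$. On this family the offline stage of [4] can be improved exponentially, while its online rule already attains the exponent for most contexts. These results concern models built without knowledge of the loss. Regimes tailored to a single network, and the sample size needed to learn the regimes, are not treated.

## A Proof of Theorem 1

Put $t=\sqrt{2\log M}$. The letters $c,C$ denote universal positive constants, and $\bar\Phi$ is the standard normal tail function. We use the following standard facts.

**(F1)** For a uniform unit vector $e$, a fixed unit vector $v$ and $\theta\in[0,1]$, we have $\mathbb P(e^\top v\ge\theta)\le(1-\theta^2)^{(n-1)/2}$. Indeed, the cap has no more area than the hemisphere on the same base.

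**(F2)** The unit ball has a $\delta$-net of at most $(1+2/\delta)^n$ points.

**(F3)** Under a Gaussian law $Q$ with covariance at most $\mathrm{Id}$, a 1-Lipschitz function is 1-sub-Gaussian about its mean. If $h$ is 2-Lipschitz and $Q(h>0)=\bar\Phi(b)$, then $Q(h>2u)\le\bar\Phi(b+u)$ for $u\ge0$ (Gaussian isoperimetry [15]).

**(F4)** For $U_s\phi(x)=\mathbb E\phi(sx+\sqrt{1-s^2}\,g)$, we have $\|U_s\phi\|_{1+1/s^2}\le\|\phi\|_2$ under the standard Gaussian law (hypercontractivity [16]).

### A.1 Lower bound

Fix one law in each $\mathcal P_k$, and call its mean $\mu_k$. Given $z=Re$ with $|e|=1$, fix $w\in\mathcal W(z)$. Jensen's inequality gives
$$J_z(f)\ge\sum_kw_kf(\mu_k)\qquad\text{for convex }f.\tag{7}$$
Write $\mu_k=x_ke+y_k$ with $y_k\perp e$. For a set $G$ of regimes, put
$$w(G)=\sum_{k\in G}w_k,\qquad X(G)=\sum_{k\in G}w_kx_k,\qquad \|G\|=\Big(\sum_{k\in G}w_k^2|y_k|^2\Big)^{1/2}.$$

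**Lemma 2** (One direction per group). *For disjoint sets $G_1,\dots,G_q$ there are unit vectors $u_j\perp e$ such that, for each $T\ge0$, the loss $f_T(\omega)=(\max_j|u_j^\top\omega|-T)_+\in\mathcal F_{2q+1}$ satisfies*
$$\sum_kw_kf_T(\mu_k)\ge\sum_j\big(\|G_j\|-Tw(G_j)\big).$$

*Proof.* Under random signs, $|\sum_{k\in G_j}\pm w_ky_k|^2$ has mean $\|G_j\|^2$. Let $u_j$ be the direction of a signed sum of length at least $\|G_j\|$. Then $\sum_{k\in G_j}w_k|u_j^\top\mu_k|\ge\|G_j\|$. Sum over $j$, using $f_T\ge0$ on the remaining regimes. □

**Lemma 3** (Packing). *Let $4\log(8K)/(n-1)\le\min\{1,\beta^2\}$ with $\beta>0$. For a set of directions $e$ of measure at least $3/4$, the following holds. If $\sum_kw_kx_k\ge r>0$, then $\{k:x_k\ge r/2\}$ splits into $b\le1+32K/(n\beta^2)$ groups with*
$$\sum_jX(G_j)\ge r/2,\qquad \|G_j\|\ge X(G_j)/\beta.$$

*Proof.* Let $\xi_k=x_k/|\mu_k|$, with $\xi_k=0$ if $\mu_k=0$. By Markov's inequality and (F1), with probability at least $3/4$,
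$$\sum_k\xi_k^2\le\frac{8K}n,\qquad\max_k\xi_k\le\sqrt{\frac{2\log(8K)}{n-1}}.$$
Give each regime with $x_k\ge r/2$ the size $x_k^2/|y_k|^2$, which is at most $2\xi_k^2\le\beta^2$. Starting from singletons, merge groups as long as the merged size is at most $\beta^2$. At the end at most one group has size at most $\beta^2/2$, which bounds $b$. The Cauchy–Schwarz inequality gives $X(G_j)\le\beta\|G_j\|$. The excluded regimes contribute at most $r/2$ to $\sum_kw_kx_k$. □

Set $r=R-\varepsilon$, $q=\lfloor(M-1)/2\rfloor\ge M/4$, $T=\max\{t,4(1+\varepsilon)\}$ and $\beta=r/(4T)$. If the hypothesis of Lemma 3 fails, then $\log(8K)\ge c'n/\log M$, where $c'$ depends only on $R$ and $\varepsilon$. For small $c_3$ this gives $K\ge Mn$.

Otherwise choose $e$ as in Lemma 3 such that (3) holds at $Re$. The loss $-e^\top\omega$ gives $\sum_kw_kx_k\ge r$. Each group has $w(G_j)\le2X(G_j)/r$, and so
$$\|G_j\|-Tw(G_j)\ge2TX(G_j)/r.$$
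Apply Lemma 2 to the $\min\{q,b\}$ groups with largest $X(G_j)$. Since $u_j\perp z$, we have $P_zf_T\le Me^{-T^2/2}\le1$. Now (3) and (7) yield
$$T\min\{1,q/b\}\le1+\varepsilon.$$
Thus $b\ge qT/(1+\varepsilon)\ge4$, and
$$K\ge\frac{n\beta^2b}{64}\ge\frac{(R-\varepsilon)^2Mn}{4096(1+\varepsilon)T}.$$
This proves the lower bound.

### A.2 Sampling estimates

For the upper bounds it suffices to take $\varepsilon\le1/4$ and obtain error $C\varepsilon$. Run Algorithm 1 with a finite $B$ such that $\nu_z(L_z>B)\le\varepsilon^2$ at every context. Put
$$V=R+t,\qquad\tilde L_z=\min\{L_z,B\},\qquad\Pi_z=\frac1K\sum_k\tilde L_z(\mu_k)Q_{\mu_k}.$$
Then $J_z(f)=\Pi_zf/\Pi_z1$. Fix a set $Z$ of at most $(1+2R/\varepsilon)^n$ contexts. If $Z$ is an $\varepsilon$-net, accuracy on $Z$ suffices, because using the weights of the nearest point of $Z$ adds error at most $\varepsilon$.

An *envelope* is a function $H(\omega)=\max_{j\le M}|v_j^\top\omega|$ with $|v_j|\le1$. Let $\delta=\varepsilon/(C_0BV^4)$ for a large universal constant $C_0$. Call a loss *rounded* if its slopes lie in a fixed $\delta$-net of the unit ball and its offsets lie in $\delta\mathbb Z\cap[-1/\delta,0]$.

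**Lemma 4** (Uniform sampling). *(a) With probability at least $1-e^{-n}$, every envelope $H$ and every set $G$ of $N\ge1$ regimes satisfy*
$$\sum_{k\in G}H(\mu_k)^2\le C\sigma^2\big(N\log(eMK/N)+Mn\big).$$

*(b) On that event, if $K\ge Mn/t^2$, every $f\in\mathcal F_M$ with $\max_jb_j=0$ has a rounded approximation $f^\circ$ with $(\Pi_z+P_z)|f-f^\circ|\le\varepsilon$ at every context.*

*(c) If $K\ge C\varepsilon^{-2}BMn\log(BV/\varepsilon)$, then with probability at least $1-2e^{-n}$,*
$$|\Pi_z1-1|\le2\varepsilon,\qquad|\Pi_z(f-P_zf)|\le4\varepsilon\qquad(z\in Z,\ f\in\mathcal F_M).$$

*Proof.* (a) A fixed envelope satisfies $\pi e^{H^2/(4\sigma^2)}\le\sqrt2M$. For fixed $G$, the sum therefore exceeds $4\sigma^2y$ with probability at most $(\sqrt2M)^Ne^{-y}$. The square root of the sum is a seminorm in $(v_1,\dots,v_M)$. Its supremum is thus at most twice its maximum over a product of $\frac12$-nets, which has at most $5^{Mn}$ points. Take a union bound over these points, over the at most $(eK/N)^N$ sets $G$, and over $N$.

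(b) Let $H$ be the envelope of the slopes of $f$, so that $f\ge-H$. Raising all offsets to at least $-1/\delta$ increases $f$ by at most $(2H-1/\delta)_+\le\delta H^2$. Rounding then changes it by at most $\delta(H'+1)$, where $H'$ is another envelope. Every envelope satisfies
$$Q_\mu H^2\le2H(\mu)^2+Ct^2,\qquad P_zH^2\le CV^2.$$
Part (a) with $N=K$ bounds the total error by $CBV^4\delta\le\varepsilon$.

(c) Fix $z$ and a rounded $f$, and let $Y=\tilde L_z(\mu)(Q_\mu f-P_zf)$ with $\mu\sim\pi$. The map $\mu\mapsto Q_\mu f$ is 1-Lipschitz and has $\nu_z$-mean $P_zf$. By (F3) and the Cauchy–Schwarz inequality,
$$|\mathbb EY|\le\nu_z(L_z>B)^{1/2}\le\varepsilon,\qquad\mathbb E|Y|^l\le B^{l-1}C^l\,l!\quad(l\ge2).$$
By Bernstein's inequality [15], the sample mean deviates from $\mathbb EY$ by more than $\varepsilon$ with probability at most $2e^{-cK\varepsilon^2/B}$. The same holds for $\tilde L_z(\mu)$, whose mean lies in $[1-\varepsilon^2,1]$. There are at most $\exp(CMn\log(BV/\varepsilon))$ pairs $(z,f)$. Take a union bound and apply (b), noting that $f-P_zf$ is unchanged when a constant is added to $f$. □

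### A.3 Thinning of piecewise-linear losses

Lemma 4(c) needs more than $Mn$ regimes. To go below this number, we show that most pieces of a loss can be deleted at little cost in almost every regime. For an index set $S$, let $f_S$ be the maximum of the pieces indexed by $S$.

**Lemma 5** (Thinning). *Let $s=1/4$, and let $M$ exceed a universal constant. For every $z$ and every $f\in\mathcal F_M$, there is a set $S$ of $\lceil M/t^3\rceil$ indices such that*
$$\nu_z\{\mu:\ Q_\mu(f-f_S)>78(\log t)/t\}\le1/M.$$

*Proof.* **Step 1: Random deletion.** Delete pieces one at a time until $\lceil M/t^3\rceil$ remain. The *cell* of a remaining piece is the set where it strictly exceeds all other remaining pieces. Cells are disjoint. Hence, when $N$ pieces remain, at least $N/2$ of them have a cell of $P_z$-measure at most $2/N$. Delete one of these uniformly at random, and let $p_N(\mu)$ be the $Q_\mu$-measure of its cell. By (F4), with exponent $17$, and Markov's inequality,
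$$\nu_z(p_N>M^{-1/4})\le M^{17/4}(2t^3/M)^{17/2}\le M^{-3}.\tag{8}$$

**Step 2: Cost of one deletion.** The loss decreases by $h_+$, where $h$ is the deleted piece minus the maximum of the others. The function $h$ is 2-Lipschitz. Suppose that $p_N(\mu)=\bar\Phi(b)\le M^{-1/4}$. Then $b\ge t/3$ for large $M$. Using (F3) and $\bar\Phi(b+u)\le e^{-bu}\bar\Phi(b)$, we obtain
$$Q_\mu h_+\le2p_N(\mu)/b\le6p_N(\mu)/t.\tag{9}$$

**Step 3: Total cost.** Fix $\mu$, and let $\bar p_N=\min\{p_N(\mu),M^{-1/4}\}$. Given the earlier deletions, $\bar p_N$ has mean at most $2/N$, again because cells are disjoint. Since $e^x\le1+2x$ on $[0,1]$ and $\sum_N1/N\le3\log t$,
$$\mathbb E\exp\Big(M^{1/4}\sum_N\bar p_N\Big)\le\exp(12M^{1/4}\log t).$$
So $\sum_N\bar p_N>13\log t$ has probability at most $M^{-2}$. By (8), (9) and Fubini's theorem, the set in the statement has expected $\nu_z$-measure at most $M\cdot M^{-3}+M^{-2}\le1/M$. Some deletion sequence therefore satisfies the bound. □

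### A.4 Upper bound

Take $s=1/4$, and let $Z$ be an $\varepsilon$-net. By Lemma 1, $B$ can be chosen to depend only on $R$ and $\varepsilon$. Below, $C_1$ denotes constants depending only on these two quantities. Set $K=\lceil AMn/t\rceil$, where $A\ge1$ is fixed in Step 2.

Choosing $c_3$ small makes $n$ large. Lemma 4(c) settles bounded $M$, so we may assume that $M$ is large in terms of $R$, $\varepsilon$ and $A$. In particular, $K\le Mn$ and $78(\log t)/t\le\varepsilon$. Moreover, $K$ meets the hypothesis of Lemma 4(c) with $M'=\lfloor M/t^2\rfloor$ in place of $M$. We work on that event and on the event of Lemma 4(a) for $M$.

If $N\ge Mn/t^2$ is an integer, then Lemma 4(a) and the Cauchy–Schwarz inequality bound the sum of the $\min\{N,K\}$ largest values $H(\mu_k)$ by $C_1Nt$. Thus every envelope satisfies
$$\sum_k\theta_kH(\mu_k)\le C_1Nt\qquad\text{whenever }0\le\theta_k\le1,\ \sum_k\theta_k\le N.\tag{10}$$

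**Step 1: Exceptional regimes at each resolution.** Let $f$ be rounded, and put $i_*=\lceil2\log_2t\rceil$. For $0\le i\le i_*$, obtain $f^i$ by moving the slopes of $f$ to a fixed $2^{-i}$-net, where the net for $i=0$ is $\{0\}$.

For $i\ge1$, Lemma 5 assigns to each pair $(z,f^i)$ an index set $S_i$ and an exceptional set $E_i$ with $\nu_z(E_i)\le1/M$. These choices do not depend on the sample. The function $f^0$ is constant, so we take $S_0$ to be one maximizing index and $E_0=\varnothing$.

The variables $\theta_k=\tilde L_z(\mu_k)\mathbf 1_{E_i}(\mu_k)/B$ lie in $[0,1]$ and have mean at most $1/M$. Hence $\mathbb EM^{\theta_k}\le2$, and $\mathbb P(\sum_k\theta_k>N)\le2^KM^{-N}$. Since $\log(1/\delta)\le C_1n$, there are at most $\exp(C_1iMn)$ pairs $(z,f^i)$ with $z\in Z$. With probability at least $1-e^{-n}$, therefore,
$$\frac1B\sum_k\tilde L_z(\mu_k)\mathbf 1_{E_i}(\mu_k)\le C_1\frac{iMn}{t^2}\tag{11}$$
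for all these pairs and all $1\le i\le i_*$. Fix a sample in the intersection of the three events.

**Step 2: Thinning under the model.** Let $f'=f_S$ with $S=\bigcup_iS_i$. Then $f'\in\mathcal F_{M'}$. Let $H_i$ be the envelope of the slope changes at level $i$, multiplied by $2^i$. If $\mu\notin E_i$, then
$$Q_\mu(f-f')\le Q_\mu(f^i-f^i_{S_i})+2^{1-i}Q_\mu H_i\le\varepsilon+2^{1-i}(H_i(\mu)+2t).$$
Use the largest such $i$. Either $i=i_*$ or $\mu\in E_{i+1}$. Consequently, for every $\mu$,
$$Q_\mu(f-f')\le\varepsilon+2^{1-i_*}(H_{i_*}(\mu)+2t)+\sum_{i<i_*}2^{1-i}(H_i(\mu)+2t)\mathbf 1_{E_{i+1}}(\mu).$$
Sum over the regimes with weights $\tilde L_z(\mu_k)/K$. By (10) and (11),
$$\Pi_z(f-f')\le2\varepsilon+\frac{C_1}t+\frac{C_1Mn}{Kt}\sum_{i\ge0}(i+1)2^{-i}.$$
The constants $C_1$ do not depend on $A$. Choosing $A$ large, and then $M$ large, makes the right-hand side at most $4\varepsilon$. Since $f'\le f$,
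$$\Pi_z(f-P_zf)\le\Pi_z(f-f')+\Pi_z(f'-P_zf')\le8\varepsilon.$$

**Step 3: Thinning under the true law.** Apply Lemma 5 to $f$ itself, and add the piece that is largest at $z$. The resulting $f''\in\mathcal F_{M'}$ satisfies $0\le f-f''\le2\max_j|a_j^\top(\omega-z)|$. The Cauchy–Schwarz inequality on the exceptional set gives $P_z(f-f'')\le\varepsilon+Ct/\sqrt M\le2\varepsilon$. Hence
$$\Pi_z(f-P_zf)\ge\Pi_z(f''-P_zf'')-2\varepsilon\,\Pi_z1\ge-7\varepsilon.$$

Lemma 4(b) extends both bounds to all of $\mathcal F_M$, with an additional error of at most $2\varepsilon$. Dividing by $\Pi_z1\ge1/2$ completes the proof of Theorem 1. □

## B Proof of Theorem 2

Since $R\ge1$, we have $\Gamma\ge\sqrt n/2$.

### B.1 Lower bound

Fix $\gamma\in(0,1/10)$, take $n$ large enough that $\varepsilon\le\gamma/8$, and put $r=(1-\gamma)R$. We keep the notation of Appendix A.1, including $q=\lfloor(M-1)/2\rfloor$.

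**Step 1: Few regimes point toward a typical context.** Let $\ell_j=(1+\gamma)^jn^{1/5}$ for $j=0,1,\dots$, stopping at the first value above $16\sqrt n/\gamma^2$. There are $D=O_\gamma(\log n)$ such values. By (F1) and Markov's inequality, the directions $e$ for which
$$\#\{k:x_k\ge r,\ |y_k|\le\ell_j\}\le4DK\,(1+r^2/\ell_j^2)^{-(n-1)/2}\quad\text{for all }j\tag{12}$$
have measure at least $3/4$. Choose one for which (3) holds at $z=Re$.

**Step 2: These regimes carry substantial weight.** Apply (3) and (7) to the loss $|u^\top\omega|$, and average over unit vectors $u\perp e$. For $y\perp e$ we have $\mathbb E_u|u^\top y|\ge|y|\,\mathbb E|g_1|/\sqrt n$. Therefore
$$\sum_kw_k|y_k|\le(1+2\varepsilon)\sqrt n\le(1+\gamma/4)\sqrt n.\tag{13}$$
Put $\zeta=1+\gamma$ if $R\ge8/\gamma^2$, and $\zeta=16/\gamma^2$ otherwise. We claim that $G=\{k:x_k\ge r,\ |y_k|\le\zeta\sqrt n\}$ has weight at least $\gamma^2/8$.

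If $R\ge8/\gamma^2$, the loss $(R-e^\top\omega)_+$ gives $w\{x_k<r\}\le1/(\gamma R)\le\gamma/8$. By (13), $w\{|y_k|\le\zeta\sqrt n\}\ge\gamma/2$, and the claim follows.

Otherwise use the inequality
$$x-r\le(\gamma R+1/\gamma)\mathbf 1_{x\ge r}+(x-R-1/\gamma)_+.$$
At $x=e^\top\omega$, the last term has $P_z$-mean at most $\gamma/4$. Since $\sum_kw_kx_k\ge R-\varepsilon$, we get
$$\gamma R-\varepsilon\le(\gamma R+1/\gamma)\,w\{x_k\ge r\}+\gamma/4+\varepsilon.$$
Thus $w\{x_k\ge r\}\ge\gamma^2/4$. By (13), $w\{|y_k|>\zeta\sqrt n\}\le\gamma^2/8$, which proves the claim.

**Step 3: Selection of a shell.** Suppose that some $k\in G$ has $|y_k|\le\ell_0$. Then (12), together with (4) at $s=\ell_0/\sqrt n$, gives
$$\log K\ge(n-1)\operatorname{arcsinh}(r/\sqrt n)-O_\gamma(n^{2/5})\ge(1-2\gamma)\Gamma.$$
Otherwise there are consecutive grid values $\ell<\zeta\sqrt n$ and $\ell'=(1+\gamma)\ell$ such that the shell $\{k\in G:\ell<|y_k|\le\ell'\}$ has weight $p\ge\gamma^2/(8D)$. Let $N$ be its cardinality. By (12),
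$$\log K\ge\log N+\frac{n-1}2\log(1+r^2/\ell'^2)-\log(4D).\tag{14}$$

**Step 4: The case $N\le q$.** Apply Lemma 2 to the singletons of the shell, with $T=(1-\gamma)\ell$. This gives $P_zf_T\ge\gamma\ell p-\varepsilon\ge1$ for large $n$. Since $f_T(z+g)\le|g|$, the Cauchy–Schwarz inequality yields
$$\mathbb P\big(\max_j|u_j^\top g|>T\big)\ge1/n.$$
Also $\mathbb P(|g|>(1+\gamma)\sqrt n)\le e^{-\gamma^2n/2}\le1/(2n)$. Hence $\theta=T/((1+\gamma)\sqrt n)$ is less than $1$, and (F1) gives
$$2N(1-\theta^2)^{(n-1)/2}\ge1/(2n).$$
Moreover, $r/\ell'\ge(1-4\gamma)\rho/\theta$. Substitute these bounds into (14), and use (4) and the concavity of $\operatorname{arcsinh}$:
$$\log K\ge(n-1)\operatorname{arcsinh}((1-4\gamma)\rho)-O_\gamma(\log n)\ge(1-5\gamma)\Gamma.$$

**Step 5: The case $N>q$.** Split the shell into $q$ groups of size at most $2N/q$. Each has $\|G_j\|\ge\ell\,w(G_j)\sqrt{q/(2N)}$. Lemma 2 with $T=0$ gives $\ell p\sqrt{q/(2N)}\le t+\varepsilon$, so that $N\ge q\ell^2p^2/(8t^2)$. With $v=n/\ell'^2$, inequality (14) becomes
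$$\log K\ge\log(Mn)+\Psi(v)-O_\gamma(\log\log(Mn)),\qquad\Psi(v)=\frac{n-1}2\log\Big(1+\frac{vr^2}n\Big)-\log v.$$
We bound $\Psi$ in three cases.

- If $v\ge1$, Bernoulli's inequality gives $\big(\frac{n+vr^2}{n+r^2}\big)^{(n-1)/2}\ge1+\frac{v-1}8\ge\frac v8$. Thus $\Psi(v)\ge\Psi(1)-\log8$.
- If $v<1$ and $R\ge8/\gamma^2$, then $v\ge(1+\gamma)^{-4}$. Thus $vr^2\ge(1-6\gamma)R^2$.
- If $v<1$ and $R<8/\gamma^2$, then $\Psi(v)\ge0$ and $I=O_\gamma(1)$.

By concavity of the logarithm, each case gives $\Psi(v)\ge(1-7\gamma)I-O_\gamma(1)$.

Steps 3–5 show that $\log K\ge(1-7\gamma)\Lambda$ for large $n$. Since $\gamma$ is arbitrary, part (ii) follows.

### B.2 Upper bounds

Let $\psi(\omega)=|\omega-z|+\sqrt n$. Then $P_z\psi^2\le4n$, and $\psi\ge\max\{1,|f-P_zf|\}$ for every 1-Lipschitz $f$.

**Step 1: The bound $\log(Mn)+I$.** Take $s=1$ and $\log B=I+4\sqrt{I\log n}$. Lemma 1 gives $\nu_z(L_z>B)\le n^{-4}$. Since $\varepsilon=n^{-o(1)}$ and $R^2\le ne^{2I/n}$, Lemma 4(c) applies with
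$$\log K=(1+o(1))(\log(Mn)+I).$$
Taking $Z$ to be an $\varepsilon$-net bounds $K^*$.

Now fix $z$ and take $Z=\{z\}$. Removing the clipping adds to $\Pi_z$ a measure whose $\psi$-integral has expectation at most $2\sqrt n\cdot n^{-2}=o(\varepsilon)$. The softmax weights therefore have error at most $C\varepsilon$ at $z$ with probability $1-o(1)$, uniformly in $z$.

**Step 2: The bound $\Gamma$.** We give the soft covering argument in a form that is uniform in $R$. Let $s$ attain the minimum in (4), and put $I'=-\frac n2\log(1-s^2)$, so that $I_s+I'=\Gamma$. Write $q_\mu$ and $p_z$ for the densities of $Q_\mu$ and $P_z$.

Draw $\mu=z+sg$ and $\omega=\mu+\sqrt{1-s^2}\,g'$, where $g'$ is an independent copy of $g$. Then
$$\log\frac{q_\mu(\omega)}{p_z(\omega)}-I'=\tfrac12\big(|sg+\sqrt{1-s^2}\,g'|^2-|g'|^2\big).$$
This quadratic form has eigenvalues $\pm s/2$. At a fixed $\lambda\in(0,1)$, its moment generating function is $(1-\lambda^2s^2)^{-n/2}\le e^{\lambda^2I'}$. By Lemma 1 and Chernoff's bound, the event
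$$\mathcal A=\{L_z(\mu)q_\mu(\omega)\le e^{(1+4\lambda)\Gamma}p_z(\omega)\}$$
fails with probability at most $2e^{-\lambda^2\Gamma}$.

Let $K=\lceil e^{(1+6\lambda)\Gamma}\rceil$ and $U=K^{-1}\sum_kL_z(\mu_k)q_{\mu_k}$, so that $\mathbb EU=p_z$. Split each summand according to $\mathcal A$. The part of $U(\omega)$ coming from $\mathcal A$ has variance at most $e^{-2\lambda\Gamma}p_z(\omega)^2$. The other part has expected $\psi$-integral at most $2\sqrt n\,\mathbb P(\mathcal A^c)^{1/2}$. Hence $\Delta=\int\psi|U-p_z|$ satisfies
$$\mathbb E\Delta\le C\sqrt n\,e^{-\lambda^2\Gamma/2}=o(\varepsilon).$$
When $\Delta<1$, the softmax model has error at most $\Delta/(1-\Delta)$ on every 1-Lipschitz loss. It thus satisfies (2) at $z$ with probability $1-o(1)$, uniformly in $z$.

To cover an $\varepsilon$-net $Z$, pool $\lceil\log_2|Z|\rceil+1$ independent copies of the construction. With positive probability each $z\in Z$ has an accurate copy, and we use that copy's weights. Pooling adds $O(\log(n\log(3R/\varepsilon)))=o(\Gamma)$ to $\log K$.

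**Step 3: Conclusion.** Let $\lambda\to0$ slowly, and use the smaller of the two constructions. Together with (ii), this proves (i). Fubini's theorem, applied to the statements for fixed $z$, proves (iii). □

## C Proof of Proposition 2

**Step 1: Choice of directions.** Apply Lemma 3 with $r=R/2$ and
$$\beta^2=\max\Big\{\frac{4\log(8K)}{n-1},\frac{32K}{nq}\Big\}.$$
There are at most $q+1$ groups. The best $q$ of them, padded with empty groups if necessary, have $\sum_jX(G_j)\ge R/8$. Lemma 2 provides unit vectors $u_1,\dots,u_q\perp z$ with
$$\sum_kw_k\max_j|u_j^\top\mu_k|\ge R/(8\beta).\tag{15}$$

**Step 2: Realization as line flows.** Place one generator with unlimited reserves at the slack bus. Give each wind bus $i$ a load equal to its forecast, so that its net injection is $\omega_i$. For each $j\le q$, add two buses $j^+$ and $j^-$. Join $i$ to $j^\pm$ with susceptance $2\pm u_{ji}$, and join $j^\pm$ to the slack bus with susceptance $b$. The rated lines join $j^+$ to $j^-$ and have susceptance $1$.

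Write the DC equations in the variables $\vartheta_i$ and $b\vartheta_{j^\pm}$, where $\vartheta$ denotes the voltage angle. As $b\to\infty$, they converge to the invertible triangular system
$$4q\,\vartheta_i=\omega_i,\qquad b\vartheta_{j^\pm}=\sum_i(2\pm u_{ji})\vartheta_i.$$
Thus $2qb$ times the flow on rated line $j$ converges to $u_j^\top\omega$. For large $b$, a common rescaling makes the flows equal to $a_j^\top\omega$, with $|a_j|\le1$, $|a_j^\top z|\le1$, and $a_j$ as close to $u_j$ as desired.

**Step 3: Comparison of ratings.** We have $F(z+g)\le1+Y$, where $Y=\max_j|a_j^\top g|$. For $\lambda>0$, Jensen's inequality gives
$$\mathrm{CVaR}_\alpha(Y)\le\lambda^{-1}\log(\mathbb Ee^{\lambda Y}/\alpha)\le\lambda^{-1}\log(2q/\alpha)+\lambda/2.$$
Optimizing over $\lambda$ proves (i).

The left-hand side of (6) is at least $J_z(F)-\mathrm{Cap}$. By (7), (15) and continuity, $J_z(F)\ge R/(9\beta)$ for large $b$. This proves (ii). □
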